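# BEYOND THE WORST CASE: THE SMOOTHED SHARED-SUBSPACE COMPLEXITY OF LORA IS POLYLOGARITHMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-one LoRA run can use every input direction, yet measured training paths are captured by a few. Existing explanations of this compression assume a linear parameterization, or whitened inputs together with a low-rank task. We show that neither assumption is needed. In fixed-feature regression with a target of any rank, gradient descent with inverse-polynomially small Gaussian noise keeps all $T$ checkpoints within $\varepsilon$ of one input subspace of dimension $\operatorname{polylog}(pT)\log(1/\varepsilon)$, where $p$ is the number of parameters. The constant is polynomial in the adapter rank and in scale and conditioning parameters, and it involves no spectral gap. The proof also gives polylogarithmic path length and a global $\widetilde O(1/t)$ convergence rate. It rests on explicit coordinates in which the LoRA loss is quadratic up to an error proportional to its gradient and negative curvature. Two lower bounds delimit the result. Without noise, the dimension can be polynomial. With any fixed weight decay, it can be polynomial even with noise and random initialization.

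## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a weight correction $BA$ of rank at most $r$ (Hu et al., 2022). The rank constraint applies to one checkpoint at a time, so the row space of the correction is free to move. Anonymous (2027) formalized the resulting *shared-subspace complexity*: the number of fixed input directions needed to describe a whole run. That paper constructs a rank-one regression run whose checkpoints span all $d-1$ directions outside initialization. Its language-model runs, however, typically need two or three directions to retain 99% of their energy.

These findings call for an upper bound. The quantitative bounds in that paper need an aligned scalar target with clustered feature eigenvalues, and its convergence lemma has no rate. Other theories of low-dimensional training obtain their subspace from a task that already has low rank. Neither approach covers the situation in which LoRA is commonly used, where the desired correction has much higher rank than the adapter. Many directions then compete for a few rank-one components, and the loss has a large family of saddle points through which the path could pass. We ask: *is the training path compressible even when the task is not?*

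We show that it is, in the sense of smoothed analysis. We add a very small Gaussian perturbation to each gradient step and leave the data arbitrary. The shared dimension is then bounded by a power of the logarithm of the inverse noise level. The error bound holds at every checkpoint, so it holds under every weighting of checkpoints.

The main difficulty is the time scale. The descent lemma bounds path length only by $O(\sqrt T)$. To obtain a logarithmic bound, we show that the excess loss decays like $1/t$ throughout the nonconvex phase, even when saddles are arbitrarily flat. General saddle-escape theorems do not give this rate, because they control the dynamics only in a neighborhood that shrinks with the negative curvature. We construct coordinates that control a neighborhood of fixed size.

We make three contributions:

- We prove polylogarithmic shared dimension and path length for targets of arbitrary rank, together with a gap-free global convergence rate (Section 3.2).
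- We show that the perturbation cannot be dropped for arbitrary initializations, and that weight decay can force polynomial dimension despite it (Section 3.3).
- We isolate a local property of a nonconvex loss that makes its noisy gradient paths compressible, and we verify it for LoRA (Section 4).

## 2 Related Work

**Low-dimensional training paths.** Gur-Ari et al. (2018) and Mao et al. (2024) document low-dimensional structure in network training. Yaras et al. (2023) prove that deep linear networks train in a small invariant subspace when the inputs are whitened and the input–output cross-correlation has low rank. Xu et al. (2026) treat smooth two-layer networks with whitened inputs and few outputs. Mao et al. (2025) bound trajectory spectra of linearly parameterized models, using the displacement-rank theory of Beckermann & Townsend (2017). Liu et al. (2026) analyze the rotation of LoRA subspaces between adjacent updates. To our knowledge, no earlier result gives a polylogarithmic bound for a factorized path with a target of unrestricted rank.

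**Convergence of factorized models.** Baldi & Hornik (1989) showed that reduced-rank regression has no spurious local minima. Global rates for gradient descent typically assume that the factors are wide enough to fit the target (Ye & Du, 2021; Zhang & Peyré, 2026). For narrow adapters, Castin et al. (2026) obtain local rates governed by a singular-value gap, and Wang et al. (2026) bound the time to approximate stationarity. Gap-free rates are classical for the power method (Kuczyński & Woźniakowski, 1992), whose iterates have a closed form. Our proof uses no closed form.

**Perturbation and saddle escape.** Our viewpoint follows Spielman & Teng (2004), although we perturb the iterates and they perturb the input. Noise can make saddle escape exponentially faster (Ge et al., 2015; Du et al., 2017). We use the two-trajectory coupling of Jin et al. (2017). The new element is a version of this coupling whose escape distance does not depend on the curvature.

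**Path length and analytic smoothing.** Gupta et al. (2021) bound gradient path lengths under convexity or a Polyak–Łojasiewicz condition, neither of which holds here. Our approximation lemma is a discrete counterpart of time analyticity for parabolic equations (Lunardi, 1995). It uses polynomials on geometric time meshes, as in Schötzau & Schwab (2000).

## 3 Smoothed Pathwise Complexity

We use the regression model of Anonymous (2027), with optional weight decay. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $s_r(\cdot)$ is the $r$th largest singular value.

Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times o}$. The factors are $A\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{o\times r}$, with $r\le\min\{d,o\}$. Write $z=(A,B)\in\mathbb R^p$ and $W=BA$, where $p=r(d+o)$. Set $H=X^\top X/n$ and $\Gamma=Y^\top X/n$, and normalize the features so that $\|H\|\le1$. Up to an additive constant, the loss $|XW^\top-Y|^2/(2n)$ with weight decay $\omega\in[0,1]$ is

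$$f(z)=\tfrac12|WH^{1/2}|^2-\langle\Gamma,W\rangle+\tfrac\omega2|z|^2. \tag{1}$$

We run $T$ steps of simultaneous gradient descent with independent perturbations:

$$z_{t+1}=z_t-\eta\nabla f(z_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I_p),\qquad \Lambda:=\log(1/\sigma). \tag{2}$$

### 3.1 Uniform Shared Dimension

We require one projector to approximate every checkpoint.

**Definition 1** (Uniform pathwise complexity)**.** *$C^{\rm unif}_\tau(\varepsilon)$ is the least rank of an orthogonal projector $P$ on $\mathbb R^d$ such that $|W_t(I-P)|\le\varepsilon$ for all $0\le t\le\tau$.*

This quantity controls the effective complexity $C^{\rm eff}_{\rm path}$ of Anonymous (2027). That paper considers the hidden maps $M_t=W_tN$, where $N$ is an orthonormal basis of $\ker A_0$. It stacks them with weights summing to one into a matrix $M_{\mathcal T,w}$ and measures relative root-mean-square error. The rows of all matrices $W_tPN$ lie in one space of dimension at most $\operatorname{rank}P$. Hence, for any checkpoints up to time $\tau$ and any weights,

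$$C^{\rm eff}_{\rm path}(\varepsilon)\le C^{\rm unif}_\tau\big(\varepsilon|M_{\mathcal T,w}|\big). \tag{3}$$

### 3.2 Targets of Any Rank Have Compressible Paths

The main theorem covers two settings. The first makes no assumption about the trajectory. The second allows singular features and any initialization, and applies while the factors remain bounded.

**Theorem 1** (Polylogarithmic shared dimension)**.** *There is an absolute constant $C$ with the following property. Consider either setting below.*

*(a) Standard LoRA. Let $\omega=0$, $H\succeq I/\kappa$, and $\|\Gamma\|\le b$ with $b\ge2$. Let $B_0=0$, and let the singular values of $A_0$ lie in $[1/b,b]$. Put $K=(r\kappa b)^C$, take $\eta\le1/K$, and let $f_*=\min f$.*

*(b) Arbitrary features. Let $s_r(\Gamma)\ge\gamma$ and $\|\Gamma\|\le R$, with $0<\gamma\le1$ and $R\ge2$. Put $K=(rR/\gamma)^C$, take $\eta\le1/(8R^2)$, and let $f_*=\min_{|z|\le R}f$.*

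*Let $\delta\in(0,1)$ and $0<\sigma\le(\delta/(KpT))^C$. With probability at least $1-\delta$,*

$$C^{\rm unif}_\tau(\varepsilon)\le K(1+\eta\omega T)\,\Lambda^9\log(2/\varepsilon)\qquad(\sigma^{1/4}\le\varepsilon\le1), \tag{4}$$

$$\sum_{t<\tau}|z_{t+1}-z_t|\le K(\Lambda^4+\eta\omega T),\qquad f(z_\tau)-f_*\le K\Big(\frac{\Lambda^7}{\eta\tau}+\Lambda^3\omega\Big). \tag{5}$$

*In (a), these bounds hold for all $1\le\tau\le T$. In (b), they hold for all such $\tau$ with $\max_{t\le\tau}|z_t|\le R$.*

At the largest permitted noise level, $\Lambda=O(\log(KpT/\delta))$. Without weight decay, the input dimension, output dimension and horizon therefore enter only through logarithms. The rank of $\Gamma$, its Frobenius norm and the gaps between its singular values do not enter at all. By (3), the tail of the path spectrum decays geometrically down to the floor $\sigma^{1/4}$.

An $A_0$ with independent $\mathcal N(0,1/d)$ entries satisfies the condition in (a) with high probability when $d/r$ is large. In (b), the matrix $-\Gamma$ is the full weight gradient at $W=0$. The condition on $s_r(\Gamma)$ says that this gradient has at least as many significant directions as the adapter can use.

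If we ask only to preserve predictions, we can remove every spectral assumption.

**Corollary 1** (Shared features for every dataset)**.** *Let $\omega=0$, $R\ge\max\{2,\|\Gamma\|\}$, $\eta\le1/(8R^2)$, and $\varepsilon\in(0,1]$. Put $K=(rR/\varepsilon)^C$ and let $0<\sigma\le(\delta/(KpT))^C$. With probability at least $1-\delta$, the following holds whenever $\tau\le T$ and $\max_{t\le\tau}|z_t|\le R$. There are $k\le K\Lambda^9$, a matrix $V\in\mathbb R^{k\times d}$, and matrices $G_t\in\mathbb R^{o\times k}$ such that*

$$n^{-1/2}\,|X(W_t-G_tV)^\top|\le\varepsilon\qquad(0\le t\le\tau).$$

### 3.3 The Roles of Noise and Weight Decay

Some power of $\Lambda$ is necessary in (4). The reason is familiar from the power method: an initialization with rapidly decreasing overlaps visits the eigenvectors one at a time.

**Proposition 1** (Necessity of the perturbation)**.** *For large $d$, there is a rank-one instance of setting (b) with $o=d$, $H=I$, $\omega=0$, $R=3$, $\gamma=1$ and $T=2d^3$ that has the following property. For $0\le\sigma\le\exp(-Cd^2)$, with probability $1-o(1)$, the path stays in $|z|\le R$ and $C_T^{\rm unif}(1/2)\ge d/16$.*

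The worst-case complexity is thus between constant multiples of $\Lambda^{1/2}$ and $\Lambda^9$ at fixed $r,R,\gamma$ and tolerance $1/2$. Theorem 1 says that every example of this kind is destroyed by inverse-polynomial noise.

Weight decay behaves differently. Although it favors low rank in an individual solution, it can create a high-dimensional path that survives noise.

**Theorem 2** (Weight decay can force polynomial dimension)**.** *For each $\omega\in(0,1]$ there are constants $R,\eta,c,C>0$ with the following property. For large $d$, there is a rank-one instance of setting (b) with $o=T=d$, $H\succeq I/4$ and $\gamma=1$. Initialize $B_0=0$ and $A_0^\top\sim\mathcal N(0,I/d)$, and take any $\sigma\in[\exp(-d^c),d^{-C}]$. With probability $1-o(1)$, the path stays in $|z|\le R$ and*

$$C_T^{\rm unif}(1/2)\ge d^c.$$

*Moreover, $C^{\rm eff}_{\rm path}(1/10)\ge d^c$ for a suitable set of equally weighted checkpoints.*

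Consequently, the factor $1+\eta\omega T$ in (4) cannot be replaced by a polylogarithm. Appendix D proves both lower bounds.

## 4 From Quadratic Charts to Shared Subspaces

The upper bounds combine a fact about the LoRA loss with a general theorem about noisy gradient descent. To state them, let $f$ be any real polynomial on $\mathbb R^p$. Fix a continuous function $v\ge|\nabla f|$ and define

$$\mu(z)=\max\{0,-\lambda_{\min}(\nabla^2f(z))\},\qquad \nu(z)=v(z)+\mu(z).$$

Thus $\nu$ is small only at approximate second-order stationary points.

### 4.1 Quadratic Coordinates on a Ball of Fixed Size

We look for coordinates in which the nonquadratic part of $f$ is no larger than $\nu$.

**Definition 2** (Charts and admissible sets)**.** *Let $K\ge2$, $g=\nabla f(\bar z)$ and $Q=\nabla^2f(\bar z)$. A $K$-chart at $\bar z$ is a holomorphic map $\chi$ from the complex ball $|z-\bar z|<1/K$ to $\mathbb C^p$, real on real points, such that $\chi(\bar z)=0$, $D\chi(\bar z)=I$, $|\chi|\le K$, and*

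$$f(z)=f(\bar z)+g^\top(z-\bar z)+\tfrac12\chi(z)^\top Q\chi(z)+e(z),\qquad |e(z)|\le K\nu(\bar z). \tag{6}$$

*A closed set $\Omega$ is $K$-admissible for step size $\eta$ if two conditions hold. First, every $z\in\Omega$ has a $K$-chart and satisfies $|\nabla f(z)|\le K$. Second, for some $L\in[1,K]$ with $\eta L\le1$, we have $\|\nabla^2f\|\le L$ within distance $1+\eta|\nabla f(z)|$ of every $z\in\Omega$.*

Unlike the neighborhood in the Morse lemma, this ball may not shrink as the Hessian degenerates. For the loss (1), let $\Omega(R,\gamma)$ consist of the points with $|z|\le R$ that satisfy at least one of

$$s_r(B)\ge\gamma,\qquad \min\{s_r(A),\lambda_{\min}(H)\}\ge\gamma,\qquad \|\Gamma-WH\|\ge\gamma. \tag{7}$$

**Proposition 2** (Geometry of the LoRA loss)**.** *Let $R\ge\max\{2,\|\Gamma\|\}$, $0<\gamma\le1$, and $v=|\nabla f|+\omega$. With $K=(rR/\gamma)^C$, the set $\Omega(R,\gamma)$ is $K$-admissible for every $\eta\le1/(8R^2)$. On this set,*

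$$0\le f(z)-f_*\le K\nu(z), \tag{8}$$

*where $f_*=\min_{|z|\le R}f$.*

Both claims come from one algebraic identity, obtained by orthonormalizing a factor. Appendix A gives the proof.

### 4.2 Short Paths with Few Analytic Pieces

These two properties are all that the dynamical argument needs.

**Theorem 3** (Compression of noisy gradient paths)**.** *Let $v=|\nabla f|+\omega$ with $\omega\in[0,1]$. Let $\Omega$ be $K$-admissible, and suppose that (8) holds on $\Omega$ for some number $f_*$. Let $0<\sigma\le(\delta/(KpT))^C$. With probability at least $1-\delta$, the following statements hold for every $1\le\tau\le T$ with $z_0,\dots,z_\tau\in\Omega$.*

*(i) The bounds (5) hold with $K^C$ in place of $K$.*

*(ii) For each $\varepsilon\in[\sigma^{1/3},1]$, the points $z_0,\dots,z_\tau$ lie within $\varepsilon$ of a linear subspace of dimension at most $K^C(1+\eta\omega T)\Lambda^9\log(2/\varepsilon)$.*

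We outline the argument for $\omega=0$. In a chart, negative curvature $\mu$ forces the path to travel a distance of order $1/\Lambda$ within $O(\Lambda/(\eta\mu))$ steps, however small $\mu$ is. By (8), the accumulated excess loss is therefore controlled by the path length $\ell$. In the other direction, descent controls $\ell^2$ by the accumulated excess loss. Up to powers of $K$,

$$\ell^2\lesssim\Lambda\Big(1+\eta\sum_t\big(f(z_t)-f_*\big)\Big)\lesssim\Lambda^4(1+\ell).$$

Hence $\ell\lesssim\Lambda^4$. We then cut the path into polylogarithmically many pieces and approximate each by a polynomial in $t$ of degree $O(\log(1/\varepsilon))$. The coefficients of these polynomials span the shared subspace. Appendix B gives the proof, and Appendix C deduces Theorem 1 and Corollary 1.

## 5 Discussion and Conclusion

In fixed-feature regression, a LoRA path can be compressible even when its target is not. High-dimensional paths exist, but under the hypotheses of Theorem 1 and without weight decay, a very small perturbation removes all of them. Weight decay changes the landscape so that such paths can persist.

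The results have limits. The exponents are not optimized, and the bounds do not predict the measured values of two or three directions. The subspace is fitted to the realized path. The perturbation is isotropic, small and present at every step, so the theorem does not cover minibatch noise, Adam, or evolving features. We do not know whether random initialization alone can replace it.

### AI USE AND REPRODUCIBILITY STATEMENT

An AI system developed the proofs and wrote this paper. The appendices contain the full arguments. They have not been machine-checked, and the paper reports no experiments.

## REFERENCES

Anonymous. Beyond adapter rank: The shared-subspace complexity of LoRA training. Submission to *ICLR*, 2027.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 2017.

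V. Castin, K. Nadjahi, P. Ablin, and G. Peyré. Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In *COLT*, 2015.

C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 2021.

G. Gur-Ari, D. A. Roberts, and E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754, 2018.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 1992.

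C. Liu, Z. Wang, Y. Dong, and Q. Lei. Spectral and subspace dynamics of LoRA in supervised fine-tuning and reinforcement learning. arXiv:2611.08414, 2026.

A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser, 1995.

J. Mao et al. The training process of many deep networks explores the same low-dimensional manifold. *Proceedings of the National Academy of Sciences*, 2024.

J. Mao, I. Griniasty, Y. Sun, M. K. Transtrum, J. P. Sethna, and P. Chaudhari. An analytical characterization of sloppiness in neural networks: Insights from linear models. arXiv:2505.08915, 2025.

D. Schötzau and C. Schwab. Time discretization of parabolic problems by the hp-version of the discontinuous Galerkin finite element method. *SIAM Journal on Numerical Analysis*, 2000.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

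R. Wang, C. Liu, and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

A. S. Xu, C. Yaras, M. Asato, Q. Qu, and L. Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208, 2026.

C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

T. Ye and S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. In *NeurIPS*, 2021.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

# A Quadratic Charts for the LoRA Loss

We prove Proposition 2. In this appendix, $\lesssim$ hides a factor $(rR/\gamma)^C$ with absolute $C$. The pairing $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ is extended bilinearly to complex matrices.

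### A.1 Smoothness and Nearly Singular Factors

We first verify the smoothness conditions and treat points with large negative curvature. With $E=\Gamma-WH$, the Hessian form of $f$ in the direction $\dot z=(\dot A,\dot B)$ is

$$|(\dot BA+B\dot A)H^{1/2}|^2-2\langle E,\dot B\dot A\rangle+\omega|\dot z|^2. \tag{9}$$

Since $\|E\|\le R+|z|^2/2$, we have $\|\nabla^2f\|\le8R^2$ for $|z|\le2R$, and $|\nabla f|\le2R^3$ for $|z|\le R$. On the latter ball, $1+\eta|\nabla f|\le R$. The smoothness conditions in Definition 2 thus hold on the whole ball $|z|\le R$, with $L=8R^2$.

Fix $\bar z=(\bar A,\bar B)\in\Omega(R,\gamma)$. Suppose first that $\|E\|\ge\gamma$ and $s_r(\bar B)<\gamma/(4R)$. Choose a unit vector $w$ with $|\bar Bw|<\gamma/(4R)$, and let $u_1,u_2$ be top left and right singular vectors of $E$. Set

$$c=\gamma/(4R^2),\qquad \dot B=c\,u_1w^\top,\qquad \dot A=wu_2^\top .$$

The first two terms of (9) sum to at most $(2cR)^2-2c\gamma=-c\gamma$, and $|\dot z|^2\le2$. Hence $\nu\ge\mu+\omega\ge\gamma^2/(8R^2)$, so $1\lesssim\nu$. Both (8) and (6) follow, with $\chi(z)=z-\bar z$.

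### A.2 An Exact Identity

In the remaining cases, either $s_r(\bar B)\ge\gamma/(4R)$ or the second condition in (7) holds. We treat them together by considering

$$F(W)=\tfrac12\operatorname{tr}(W^\top GWH)-\langle\Gamma,W\rangle,\qquad \gamma I\preceq G\preceq I,\quad s_r(\bar B)\ge\gamma/(4R).$$

The first case has $G=I$. The second reduces to this form by transposing $W$: replace $(B,A,G,H,\Gamma)$ by $(A^\top,B^\top,H,I,\Gamma^\top)$.

Define

$$\bar P=(\bar B^\top G\bar B)^{1/2},\quad \bar U=\bar B\bar P^{-1},\quad Z=\bar P\bar A,\quad E=\Gamma-G\bar WH.$$

Then $\bar U^\top G\bar U=I$, $\bar W=\bar UZ$, and $\|\bar P^{-1}\|\lesssim1$. The factor gradients of $F$ are $-\bar B^\top E$ and $-E\bar A^\top$. Their norms are at most $|\nabla f|+\omega R$, so

$$|\bar U^\top E|+|EZ^\top|\lesssim v. \tag{10}$$

Call a real or complex pair $(U,W)$ *aligned* if $U^\top GU=I_r$, $W=UU^\top GW$, and $\Theta=\bar U^\top GU$ is symmetric. For an aligned pair, put

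$$\Xi=U-\bar U\Theta,\qquad \Psi=U^\top G(W-\bar W).$$

Direct multiplication gives

$$W-\bar W=U\Psi-(\bar U-U\Theta)Z,\qquad U^\top G(\bar U-U\Theta)=0,$$

$$(\bar U-U\Theta)^\top G(\bar U-U\Theta)=I-\Theta^2=\Xi^\top G\Xi.$$

Expanding the quadratic $F$ about $\bar W$ now yields

$$F(W)-F(\bar W)=q(\Xi,\Psi)-\langle\bar U^\top E,\Theta\Psi\rangle+\langle EZ^\top,\bar U-U\Theta\rangle, \tag{11}$$

where

$$q(\Xi,\Psi)=\tfrac12\operatorname{tr}(\Psi H\Psi^\top)+\tfrac12\operatorname{tr}(\Xi^\top G\Xi\,ZHZ^\top)-\langle E,\Xi\Psi\rangle .$$

The function $q$ is a quadratic form, and the other two terms in (11) are controlled by (10).

### A.3 The Chart and the Loss Gap

We turn $(\Xi,\Psi)$ into coordinates by adding the missing $r\times r$ block. For complex $z$ near $\bar z$, set

$$P=\bar U^\top GB,\qquad \widetilde B=BP^{-1},\qquad \Theta=(\widetilde B^\top G\widetilde B)^{-1/2},\qquad U=\widetilde B\Theta.$$

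At $\bar z$ we have $P=\bar P$ and $\widetilde B^\top G\widetilde B=I$. Define the inverse square root by its binomial series. On a complex ball of radius $(rR/\gamma)^{-C}$, all these matrices are holomorphic and have norm $\lesssim1$. The matrix $\Theta$ is symmetric and $\bar U^\top G\widetilde B=I$, so $(U,BA)$ is aligned.

Let $\Pi=I-\bar U\bar U^\top G$, and define

$$\phi(z)=(\phi_1,\phi_2)=\big(\Xi+\bar U(P-\bar P),\ \Psi\big).$$

Then $\phi(\bar z)=0$ and $\Pi\phi_1=\Xi=\Pi BP^{-1}\Theta$. Since $\Pi\bar B=0$, the derivative at $\bar z$ is

$$\dot\phi_1=\Pi\dot B\bar P^{-1}+\bar U\dot P,\qquad \dot\phi_2=\dot P\bar A+\bar P\dot A,\qquad\text{where }\dot P=\bar U^\top G\dot B.$$

It has an inverse of norm $\lesssim1$, given by

$$\dot P=\bar U^\top G\dot\phi_1,\qquad \dot B=\Pi\dot\phi_1\bar P+\bar U\dot P,\qquad \dot A=\bar P^{-1}(\dot\phi_2-\dot P\bar A).$$

Set $\chi=D\phi(\bar z)^{-1}\phi$. Define a real symmetric matrix $Q'$ by $\frac12x^\top Q'x=q(\Pi\phi_1,\phi_2)$, where $(\phi_1,\phi_2)=D\phi(\bar z)x$. The weight-decay term has size $\lesssim\omega\le v$. Thus (10) and (11) give

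$$f(z)=f(\bar z)+\tfrac12\chi(z)^\top Q'\chi(z)+e_1(z),\qquad |e_1|\lesssim v$$

on the complex ball. Differentiating twice at $\bar z$ and using Cauchy's estimate gives $\|Q-Q'\|=\|\nabla^2e_1(\bar z)\|\lesssim v$. Since also $|g|\le v$, we obtain (6).

For (8), take any real $z$ with $|z|\le R$. Choose a real $U$ with $U^\top GU=I_r$ whose range contains that of $B$. By the polar decomposition, right multiplication by an orthogonal matrix makes $\bar U^\top GU$ symmetric. The pair $(U,BA)$ is then aligned, and $|U|+|\Xi|+|\Psi|\lesssim1$. With $x=D\phi(\bar z)^{-1}(\Xi,\Psi)$, we have $|x|\lesssim1$ and

$$-q(\Xi,\Psi)=-\tfrac12x^\top Q'x\lesssim\mu+v.$$

Equations (10) and (11) give $f(\bar z)-f(z)\lesssim\nu(\bar z)$. This completes the proof of Proposition 2. □

# B Gradient Descent in a Quadratic Chart

We prove Theorem 3. Here $\Omega$ is $K$-admissible, $n$ denotes a number of steps, and $\lesssim$ hides a factor $K^C$ with absolute $C$. Set

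$$\rho=K^{-C_1}\Lambda^{-1}$$

for a sufficiently large absolute constant $C_1$. The implied constants in Sections B.1–B.3 do not depend on $C_1$, so a quantity that is $\lesssim\Lambda\rho$ can be made smaller than any prescribed constant. We then take the exponent in the hypothesis on $\sigma$ large enough that

$$\sum_{j=1}^{T+1}\frac1j\le\Lambda,\qquad 2KT^2\sigma^{1/6}\le\rho^2,\qquad (p+1)T\sigma\le\delta. \tag{12}$$

Write $h_t=z_{t+1}-z_t$, and let $v_t,\mu_t,\nu_t$ denote values at $z_t$. If $z_t\in\Omega$ and $|\xi_t|\le\sqrt\sigma$, smoothness gives

$$f(z_{t+1})\le f(z_t)-\tfrac\eta2|\nabla f(z_t)|^2+2K\sqrt\sigma. \tag{13}$$

This inequality does not use the chart. For LoRA it holds whenever $|z_t|\le R$.

### B.1 The Recurrence in Local Coordinates

Both lemmas below use the same form of the iteration. Fix a chart at $z_0\in\Omega$, and let $v,\mu,\nu,g,Q$ refer to that point.

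We use Cauchy's estimates in their dimension-free form. If a holomorphic map is bounded by $m$ on a ball of radius $s$, its $j$th Taylor term comes from a $j$-linear map of norm at most $m(3/s)^j$. Comparing Taylor expansions in (6) shows that $e$, $\nabla e$ and $\nabla^2e$ vanish at $z_0$. Hence, for $|z-z_0|\le2\rho$,

$$\|D\chi-I\|\lesssim\rho,\qquad \|D^2\chi\|\lesssim1,\qquad |\nabla e|\lesssim\nu\rho^2,\qquad \|\nabla^2e\|\lesssim\nu\rho. \tag{14}$$

Put

$$x_t=\chi(z_t),\qquad y_t=\eta Qx_t,\qquad S=I-\eta Q,\qquad J_t=\int_0^1D\chi(z_t+sh_t)\,ds.$$

Differentiating (6) and using $x_{t+1}-x_t=J_th_t$ gives

$$h_t+y_t=-(D\chi(z_t)-I)^\top y_t-\eta g-\eta\nabla e(z_t)+\xi_t, \tag{15}$$

$$x_{t+1}=Sx_t+F_t,\qquad F_t=(h_t+y_t)+(J_t-I)h_t. \tag{16}$$

Let $\lambda=1+\eta\mu$. The spectrum of $\eta Q$ lies in $[-\eta\mu,1]$, and $a(1-a)^j\le1/(j+1)$ for $a\in[0,1]$. Therefore

$$\|S^j\|\le\lambda^j,\qquad \|\eta QS^j\|\le\lambda^j\Big(\eta\mu+\frac1{j+1}\Big). \tag{17}$$

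### B.2 Escape over a Curvature-Independent Distance

The first lemma says that a slowly moving path cannot remain at negative curvature.

**Lemma 1** (Escape)**.** *With probability at least $1-\delta$, we have $|\xi_t|\le\sqrt\sigma$ for all $t<T$, and the following implication holds whenever $n\ge1$, $t+n<T$ and $z_t\in\Omega$:*

$$\eta nv_t\le\rho\quad\text{and}\quad\sum_{s=t}^{t+n}|h_s|\le\rho\qquad\Longrightarrow\qquad\eta n\mu_t\le3\Lambda. \tag{18}$$

*Proof.* By Markov's inequality, the noise bound fails with probability at most $pT\sigma$. We show that, for each $t$, the probability that the noise bound holds and (18) fails is at most $\sigma$.

Condition on the past at time $t$, and relabel $t$ as $0$. If (18) fails for some $n$, then $\mu>0$ and its two hypotheses also hold for $n=\lceil3\Lambda/(\eta\mu)\rceil$. Fix this $n$, which is determined by $z_0$. We may assume $n<T$ and $\eta nv\le\rho$. Then $3\Lambda\le\eta n\mu\le4\Lambda$ and $\eta n\nu\le5\Lambda$.

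Let $u$ be a unit vector with $Qu=-\mu u$. Condition on $\xi_1,\dots,\xi_n$, each of norm at most $\sqrt\sigma$, and on the component of $\xi_0$ orthogonal to $u$. The remaining variable is $\zeta=u^\top\xi_0\sim\mathcal N(0,\sigma^2)$. Take two values $\zeta,\tilde\zeta$ whose paths both satisfy $\sum_{s=0}^n|h_s|\le\rho$. Tildes refer to the second path, and hats denote differences between the paths.

By (14) and (15),

$$|\tilde y_s|\le2\big(|\tilde h_s|+\eta v+\eta|\nabla e(\tilde z_s)|+|\xi_s|\big),\qquad\text{so}\qquad\sum_{s=1}^n|\tilde y_s|\lesssim\rho.$$

Also $|\hat z_s|\le2|\hat x_s|$ by (14). For $1\le s\le n$ the noise cancels when we subtract the two copies of (15), giving

$$|\hat h_s+\hat y_s|\lesssim\rho|\hat y_s|+(|\tilde y_s|+\eta\nu\rho)|\hat x_s|.$$

The two values of $(J_s-I)h_s$ differ by $(J_s-I)\hat h_s+\hat J_s\tilde h_s$, and $\|\hat J_s\|\lesssim|\hat z_s|+|\hat h_s|$. Combining these estimates,

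$$|\hat F_s|\lesssim\rho|\hat y_s|+c_s|\hat x_s|,\qquad c_s=|\tilde y_s|+|\tilde h_s|+\eta\nu\rho,\qquad \sum_{s=1}^nc_s\lesssim\Lambda\rho. \tag{19}$$

Let $\Phi=\sum_{s=1}^n\lambda^{-s}|\hat F_s|$. Unrolling (16) gives

$$\lambda^{1-s}\hat x_s=(S/\lambda)^{s-1}\hat x_1+\sum_{j=1}^{s-1}(S/\lambda)^{s-1-j}\lambda^{-j}\hat F_j. \tag{20}$$

It follows from (17) that

$$\lambda^{1-s}|\hat x_s|\le|\hat x_1|+\Phi,\qquad \sum_{s=1}^n\lambda^{1-s}|\hat y_s|\le5\Lambda(|\hat x_1|+\Phi).$$

Substituting in (19) yields $\Phi\lesssim\Lambda\rho(|\hat x_1|+\Phi)$. By the choice of $C_1$, we get $\Phi\le|\hat x_1|/10$.

Since $\hat z_1=\hat\zeta u$, (14) gives $|\hat x_1-\hat\zeta u|\le|\hat\zeta|/10$. Take the $u$-component of (20) at $s=n+1$ and use $Su=\lambda u$:

$$\lambda^{-n}|\hat x_{n+1}|\ge|u^\top\hat x_1|-\Phi\ge|\hat\zeta|/2.$$

On the other hand, $|\hat x_{n+1}|\le4\rho\le1/2$. Because $\eta\mu\le1$, we have $\lambda^n\ge2^{\eta\mu n}\ge8^\Lambda\ge\sigma^{-2}$. Hence $|\hat\zeta|\le\sigma^2$. The set of values of $\zeta$ that produce a short path therefore has diameter at most $\sigma^2$, and so has probability at most $\sigma$. A union bound over $t$ and (12) finish the proof. □

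### B.3 Polynomial Approximation in One Window

The second lemma is deterministic. It compresses any stretch of training that is short relative to the gradient and negative curvature at its start.

**Lemma 2** (Local compression)**.** *Let $z_0\in\Omega$ and $1\le n\le T$. Assume $\eta nv\le\rho^2$, $\eta n\mu\le1$, and $|\xi_t|\le\sqrt\sigma$ for $t<n$. For $\varepsilon\in[\sigma^{1/3},1]$, the points $z_0,\dots,z_n$ lie within $\varepsilon$ of a subspace of dimension $O(\Lambda\log(2/\varepsilon))$.*

*Proof.* Let $\partial a_t=a_{t+1}-a_t$. For a sequence $a=(a_0,\dots,a_m)$ in a normed space, define

$$[a]_k=\max_{0\le t\le m-k}t^k|\partial^ka_t|,\qquad \|a\|_{\rm an}=\sum_{k\ge0}\frac{[a]_k}{48^k\,k!},$$

$$\|a\|_\star=\inf_{a=a'+a''}\Big(\|a'\|_{\rm an}+\varepsilon^{-1}[a'']_0\Big).$$

Here $0^0=1$ and empty maxima are zero. The last norm allows a small rough component, which will absorb the noise. Note that $[a]_0\le\|a\|_\star$. We establish three properties for $m<n$.

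**Products and composition.** Consider a bilinear product of norm at most one. The discrete Leibniz rule is

$$\partial^k(ab)_t=\sum_j\binom kj(\partial^ja_t)(\partial^{k-j}b_{t+j}).$$

Since $t\le t+j$, it shows that $\|\cdot\|_{\rm an}$ is submultiplicative. So is $\|\cdot\|_\star$: put $a'b'$ in the first component and the other three products in the second, and use $\varepsilon\le1$. By iteration the same bound holds for multilinear maps. Summing Taylor series with the Cauchy estimates of Section B.1, we obtain

$$\|D\chi(z_0+w)-I\|_\star\lesssim\rho,\qquad \|\nabla e(z_0+w)\|_\star\lesssim\nu\rho^2\qquad\text{if }\|w\|_\star\le2\rho. \tag{21}$$

**Partial sums.** Let $w_t=\sum_{s<t}h_s$ for $0\le t\le m+1$. Then $[w]_0\le n[h]_0$ and $[w]_k\le n[h]_{k-1}$ for $k\ge1$. Applying this to each component of $h$ gives

$$\|w\|_\star\le2n\|h\|_\star. \tag{22}$$

**The linear recurrence.** Let $y_0=0$ and $y_{t+1}=Sy_t+\eta QF_t$ for $0\le t\le m$. We claim that

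$$\|y\|_\star\le25\Lambda\|F\|_\star. \tag{23}$$

Since $\eta n\mu\le1$, (17) gives $\|\eta QS^j\|\le6/(j+1)$ for $j<n$. Hence $[y]_0\le6\Lambda[F]_0$. For $k\ge1$ and $1\le t\le m+1-k$, let $j=\lfloor t/(2k)\rfloor$ and $s=t-j$. Then $(t/s)^k\le2$ and $t/(j+1)\le2k$. The $k$th differences satisfy the same recurrence, and $\partial y=\eta Q(F-y)$. Thus

$$\partial^ky_t=\eta QS^j\,\partial^{k-1}(F-y)_s+\sum_{i=s}^{t-1}\eta QS^{t-1-i}\,\partial^kF_i,$$

which implies

$$[y]_k\le24k\big([F]_{k-1}+[y]_{k-1}\big)+12\Lambda[F]_k.$$

Summing over $k$ gives $\|y\|_{\rm an}\le\frac12(\|F\|_{\rm an}+\|y\|_{\rm an})+12\Lambda\|F\|_{\rm an}$. Apply this bound to the first component of $F$, and the bound on $[y]_0$ to the second. This proves (23).

**Induction on the window.** Return to the actual path and put $w_t=z_t-z_0$. We show that, on each index set $\{0,\dots,m\}$ with $m\le n$,

$$\|w\|_\star\le\rho,\qquad \|y\|_\star\le\rho/(8n). \tag{24}$$

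Both sequences vanish for $m=0$. Assume (24) for some $m<n$. We have $\eta|g|\le\rho^2/n$ and $\eta\nu\le2/n$, and (12) gives $\|\xi\|_\star\le\sigma^{1/6}\le\rho^2/n$. Equations (15) and (21) then yield $\|h+y\|_\star\lesssim\rho^2/n$, and therefore $\|h\|_\star\le\rho/(4n)$. In particular, $z_{m+1}$ lies in the chart.

Applying (21) to $w+sh$ and integrating over $s\in[0,1]$ gives $\|J-I\|_\star\lesssim\rho$. Hence $\|F\|_\star\lesssim\rho^2/n$ by (16). On $\{0,\dots,m+1\}$, (22) gives $\|w\|_\star\le\rho/2$, and (23) gives $\|y\|_\star\lesssim\Lambda\rho^2/n$. The choice of $C_1$ closes the induction.

**Approximation.** By (24), we can write $w=a+a''$ on $\{0,\dots,n\}$ with $\|a\|_{\rm an}\le1$ and $[a'']_0\le\varepsilon/2$. Let $k=\lceil\log_2(2/\varepsilon)\rceil$. For $s\ge1$, $0\le j\le s/96$ and $s+j\le n$, Newton's forward formula gives

$$\Big|a_{s+j}-\sum_{i<k}\binom ji\partial^ia_s\Big|\le\binom jk\max_{s\le t\le s+j-k}|\partial^ka_t|\le\Big(\frac{48j}s\Big)^k\le\frac\varepsilon2.$$

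We can cover $\{1,\dots,n\}$ by $O(\Lambda)$ such intervals. The required subspace is spanned by $z_0$ and the at most $k$ coefficients from each interval. □

### B.4 Assembling the Whole Path

We now combine the two lemmas, working on the event of Lemma 1. Define the *cost* of an interval $I$ of indices by

$$\ell(I)=\sum_{t\in I}(\eta v_t+|\xi_t|)\ \ge\ \sum_{t\in I}|h_t|.$$

Suppose that $2j$ consecutive indices below $T$ have cost at most $\rho$ and iterates in $\Omega$. Choose $t$ to minimize $v_t$ among the first $j$ of them. Then $\eta jv_t\le\rho$, and (18) with $n=j$ gives

$$\eta\nu_t\le4\Lambda/j. \tag{25}$$

*Proof of Theorem 3.* Let $\ell=\ell([0,\tau))$ and $\Delta_t=f(z_t)-f_*$. For any $\beta>0$, a greedy partition splits $[0,\tau)$ into at most $1+\ell/\beta$ blocks. Each block is an interval of cost at most $\beta$, possibly empty, followed by at most one extra index.

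**Length and convergence.** Take $\beta=\rho$. Consider an interval $[a,a+m)$ of cost at most $\rho$, with $m\ge2$. For $0\le i<m$, apply (25) with

$$j=\min\{i+1,\lfloor m/2\rfloor\}\ge(i+1)/3.$$

By (8), some $t\in[a,a+i]$ satisfies $\eta\Delta_t\lesssim\Lambda/(i+1)$. By (12) and (13), the loss can subsequently increase by at most $1/T$. Hence $\eta\Delta_{a+i}\lesssim\Lambda/(i+1)$, and the interval contributes $\lesssim\Lambda^2$ to $\eta\sum_t\Delta_t$. A single index contributes $\lesssim1$, since $\nu\le3K$ on $\Omega$. Summing over blocks,

$$\eta\sum_{t<\tau}\Delta_t\lesssim\Lambda^3(1+\ell). \tag{26}$$

Next multiply (13) by $2\eta(t+1)$ and sum by parts. Since $\Delta_\tau\ge0$,

$$\sum_{t<\tau}(t+1)\eta^2|\nabla f(z_t)|^2\le2\eta\sum_{t<\tau}\Delta_t+2.$$

Cauchy–Schwarz, (12) and (26) give $\big(\sum_{t<\tau}\eta|\nabla f(z_t)|\big)^2\lesssim\Lambda^4(1+\ell)$. Consequently,

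$$\ell\le K^C\Lambda^2\sqrt{1+\ell}+\eta\omega\tau+1,\qquad\text{so}\qquad\ell\lesssim\Lambda^4+\eta\omega\tau.$$

Since $\Delta_\tau\le\Delta_t+1/T$ for $t<\tau$, (26) also gives $\eta\tau\Delta_\tau\lesssim\Lambda^7+\Lambda^3\eta\omega\tau$. This proves (i).

**Dimension.** Now take $\beta=\rho^2/2$. The number of blocks is $\lesssim\Lambda^6(1+\eta\omega T)$. Let $[a,b]$ have cost at most $\beta$. Consider an index $s$ with $q=\min\{s-a,b-s\}\ge6\Lambda$, and set

$$m=\lfloor q/(6\Lambda)\rfloor\ge q/(12\Lambda).$$

Some $t\in(s-m,s]$ satisfies $2\eta mv_t\le\rho^2$. For this $t$, we have $\eta qv_t\le6\Lambda\rho^2\le\rho$ and $t+q\le b$. Thus (18) gives $\eta q\mu_t\le3\Lambda$, and hence $2\eta m\mu_t\le1$. Lemma 2 applies from time $t$ with $n=2m$, and its window contains $[s,s+m]$.

Sweep through $[a,b]$ by repeatedly replacing $s$ with $s+m$. In the left half, $s-a$ grows by a factor of at least $1+1/(12\Lambda)$ at each step. In the right half, $b-s$ is multiplied by at most $1-1/(12\Lambda)$. Therefore $O(\Lambda^2)$ windows cover all but $O(\Lambda)$ indices of the block. Include the uncovered iterates and $z_\tau$ in the subspace directly. Each block then contributes $O(\Lambda^3\log(2/\varepsilon))$ dimensions, which proves (ii). □

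# C Proofs of the LoRA Upper Bounds

It remains to pass from parameter space to input space and to verify (7) along the path.

Suppose that the iterates lie within $\varepsilon/R$ of a $k$-dimensional subspace of $\mathbb R^p$. Let $P$ project onto the span of the rows of the $A$-components of a basis. Then $\operatorname{rank}P\le rk$, and

$$|W_t(I-P)|\le\|B_t\|\,|A_t(I-P)|\le\varepsilon.$$

Also $\sigma^{1/4}/R\ge\sigma^{1/3}$. Proposition 2 and Theorem 3 therefore give (4) and (5) for as long as the path stays in $\Omega(R,\gamma)$. Below we work on the event of Lemma 1.

*Proof of Theorem 1(b).* If $|z|\le R$, then

$$\gamma\le s_r(\Gamma)\le\|\Gamma-WH\|+s_r(BAH)\le\|\Gamma-WH\|+R\,s_r(B).$$

Hence the entire ball is contained in $\Omega(R,\gamma/(2R))$. □

*Proof of Theorem 1(a).* Put $R=20\kappa b^2\sqrt r$ and $\gamma=\min\{1/\kappa,1/(2b)\}$. Since $W$ has rank at most $r$ and $f(z_0)=0$,

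$$f(z)\ge|W|^2/(2\kappa)-b\sqrt r\,|W|\ge-\kappa rb^2/2.$$

In particular, $f(z)\le1$ implies $|W|\le4\kappa b\sqrt r$. A global minimizer therefore exists. Its balanced factorization has $|z|^2\le2\sqrt r|W|\le R^2$, so the two definitions of $f_*$ agree.

We show by induction that $z_t\in\Omega(R,\gamma)$. This holds at $t=0$. If it holds before time $t$, then (13) gives

$$f(z_t)\le1,\qquad\sum_{s<t}\eta|\nabla f(z_s)|^2\le\kappa rb^2+2.$$

Consider the usual imbalance $\mathcal D=AA^\top-B^\top B$. The identity $(\nabla_Af)A^\top=B^\top\nabla_Bf$ cancels its first-order change under a gradient step. Hence $\|\mathcal D_{s+1}-\mathcal D_s\|\le|h_s|^2+2R|\xi_s|$. By the assumptions on $\eta$ and $\sigma$,

$$\|\mathcal D_t-A_0A_0^\top\|\le2\eta(\kappa rb^2+2)+4RT\sqrt\sigma\le1/(2b^2).$$

It follows that $s_r(A_t)\ge1/(2b)$. Therefore $|B_t|\le2b|W_t|\le8\kappa b^2\sqrt r$ and $|A_t|^2\le|B_t|^2+2rb^2$. Thus $|z_t|\le R$, and the second condition in (7) holds. □

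*Proof of Corollary 1.* Set $\gamma=\varepsilon^2/(4R^2)$. The prediction error of a weight difference $M$ equals $|MH^{1/2}|\le|M|$. Thus (4) handles all checkpoints before the first time $t_0$ at which the path leaves $\Omega(R,\gamma)$.

If $t_0\le\tau$, then $\|\Gamma-W_{t_0}H\|<\gamma$. Each $W_t$ with $t\le\tau$ has nuclear norm at most $R^2/2$. For $t_0\le t\le\tau$, expanding (1) and applying (13) gives

$$\tfrac12|(W_t-W_{t_0})H^{1/2}|^2=f(z_t)-f(z_{t_0})+\langle\Gamma-W_{t_0}H,W_t-W_{t_0}\rangle\le2KT\sqrt\sigma+\gamma R^2\le\tfrac12\varepsilon^2.$$

Adding the $r$ rows of $A_{t_0}$ to $V$ handles all remaining checkpoints. □

# D High-Dimensional Paths

Both constructions have rank one, so we write $A=a^\top$ and $B=b$. We use the fact that $\operatorname{rank}P\ge\sum_j|Pu_j|^2$ for an orthogonal projector $P$ and orthonormal vectors $u_j$. In both proofs we assume $\max_t|\xi_t|\le\sqrt\sigma$, which has probability $1-o(1)$.

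### D.1 Exponentially Small Noise

The first construction uses the initialization to schedule the time at which each coordinate dominates.

*Proof of Proposition 1.* Take $\Gamma=\operatorname{diag}(1+i/d)_{i=1}^d$ and $\eta=1/d$. Let $a_0=b_0$ be the positive unit vector with $\log(a_{0,i+1}/a_{0,i})=-12i$. Without noise, $a_t=b_t$ and

$$a_{t+1,i}=\big(1+\eta(1+i/d-|a_t|^2)\big)a_{t,i}.$$

If $m=|a_t|^2\in[1,2]$, then $|a_{t+1}|^2$ lies between $m(1+\eta(1-m))^2\ge1$ and $m(1+\eta(2-m))^2\le2$ for large $d$. Hence $|a_t|^2\in[1,2]$ for all $t$.

At each step, every $\log(a_{t,i+1}/a_{t,i})$ increases by an amount between $d^{-2}(1-2/d)$ and $d^{-2}(1+2/d)$. Fix $1\le j\le d/8$ and take $t=(12j-6)d^2\le T$. The logarithm is then at least $3$ for $i<j$ and at most $-3$ for $i\ge j$. Thus $a_t/|a_t|$ is within $0.08$ of the coordinate vector $e_j$.

The gradient step is $(1+72\eta)$-Lipschitz on $|z|\le3$. Noise therefore changes each iterate by at most $T\exp(144d^2)\sqrt\sigma=o(1)$, for large $C$. A projector with uniform error $1/2$ must then satisfy $|(I-P)e_j|\le0.6$ for all $j\le d/8$. Its rank is at least $0.64\lfloor d/8\rfloor\ge d/16$. □

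### D.2 A Valley Created by Weight Decay

The second construction confines the adapter to approximate eigenvectors of the feature matrix. A small tilt then pushes it across the spectrum.

*Proof of Theorem 2.* Constants in this proof may depend on $\omega$. Let $\theta=d^{-c_1}$ for a small constant $c_1>0$. Let $\Sigma$ be a diagonal $d\times d$ matrix. Its first $\lceil4/\theta\rceil+1$ entries form an equally spaced grid on $[1/2,1]$, and its other entries equal one. Set

$$H=\Sigma^2,\qquad\Gamma=\Sigma+(\omega+\theta)I.$$

These moments are realized by $X=\sqrt d\,\Sigma$ and $Y=\sqrt d\,\Sigma^{-1}\Gamma$. Expanding (1) gives

$$f+\tfrac12=\tfrac12(b^\top\Sigma a-1)^2+\tfrac12\big(|b|^2|\Sigma a|^2-(b^\top\Sigma a)^2\big)+\tfrac\omega2|a-b|^2-\theta a^\top b. \tag{27}$$

Since $H\succeq I/4$ and $\|\Gamma\|\le3$, we also have $f\ge-18+\omega|z|^2/2$. Take $R=\sqrt{40/\omega}$ and a small constant $\eta\le1/(8R^2)$. With probability $1-o(1)$ we have $f(z_0)\le1$. Induction using (13) then keeps $f\le2$ and $|z|\le R$ throughout.

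**Entering the valley.** For $c_1\le1/4$, with probability $1-o(1)$, the vector $a_0$ is within $d^{-1/3}$ of a unit vector $u$ with $\Sigma u=u$. The noiseless path from $(u,0)$ stays in the plane $(a,b)=(xu,yu)$, where

$$f=\tfrac12(xy)^2-(1+\theta)xy+\tfrac\omega2(x-y)^2.$$

At $\theta=0$, this function is coercive. Its critical points are the origin and the nondegenerate minima $\pm(1,1)$. Gradient flow satisfies $\frac{d}{dt}(x+y)=(1-xy)(x+y)$, which is nonnegative when $0<x+y\le2$. The flow from $(1,0)$ therefore keeps $x+y\ge1$ and converges to $(1,1)$.

For small fixed $\eta$ and all small $\theta$, gradient descent consequently enters a region of uniform contraction within $O(1)$ steps. It converges geometrically to $x=y=\sqrt{1+\theta}$, where $f=-(1+\theta)^2/2$. So $f\le-1/2-\theta/2$ at some time $t_0=O(\log(1/\theta))$.

Each gradient step is $2$-Lipschitz on $|z|\le R$. At time $t_0$, the actual path thus differs from this reference path by at most $2^{t_0}(d^{-1/3}+\sqrt\sigma)$. This is below $\theta^2$ if $c_1$ is small. By (13), we have $f(z_t)\le-1/2$ for all $t_0\le t\le T$. The quantity

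$$s(z)=|\Sigma a|/|a|\in[1/2,1]$$

equals $1-o(1)$ at time $t_0$.

**Localization.** On $\{f\le-1/2\}$, each of the three nonnegative terms in (27) is $O(\theta)$. Hence $b^\top\Sigma a=1+O(\sqrt\theta)$ and $|a-b|=O(\sqrt\theta)$, and $\Sigma a$ is within $O(\sqrt\theta)$ of a positive multiple of $b$. It follows that

$$0.9\le|W|\le2.1,\qquad|(\Sigma-sI)a|=O(\sqrt\theta)\,|a|. \tag{28}$$

Also $f\ge-1/2-O(\theta)$, so (13) shows that each step after $t_0$ has length $O(\sqrt\theta)$. Thus $s(z_t)$ changes by $O(\sqrt\theta)$ per step.

**No resting point in the valley.** Let $\Omega=\{f\le-1/2,\ s\ge0.6\}$. We claim that $|\nabla f|+\mu\ge\theta^3$ on $\Omega$. Suppose $|\nabla f|\le\theta^3$, and write $\alpha=|\Sigma a|^2$ and $\beta=|b|^2$. The identities

$$a^\top\nabla_af=\alpha\beta-b^\top\Gamma a+\omega|a|^2,\qquad b^\top\nabla_bf=\alpha\beta-b^\top\Gamma a+\omega\beta$$

give $|a|^2=\beta+O(\theta^3)$ and $\beta(\alpha+\omega)=b^\top\Gamma a+O(\theta^3)$. Since $b^\top\Gamma a\le|a||b|(s+\omega+\theta)$ and $\alpha=s^2|a|^2$,

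$$\alpha\le s+\theta+O(\theta^3),\qquad\beta\le(s+\theta)/s^2+O(\theta^3).$$

On directions with $b^\top\dot b=0$, the Hessian form is a sum over coordinates. A coordinate with $\Sigma_{ii}=x$ contributes the form with matrix

$$\begin{pmatrix}\beta x^2+\omega&-(x+\omega+\theta)\\-(x+\omega+\theta)&\alpha+\omega\end{pmatrix}.$$

Its determinant is at most $\pi(x)+O(\theta^3)$, where

$$\pi(x)=\big((s+\theta)x^2/s^2+\omega\big)(s+\omega+\theta)-(x+\omega+\theta)^2.$$

This quadratic satisfies $\pi(s)=0$, $\pi'(s)\ge2\theta$, and $\pi''\le4$ for small $\theta$. Hence $\pi\le-\theta^2/4$ on $[s-\theta/2,s-\theta/4]$. That interval contains two grid points. The corresponding blocks have bounded entries, so each has an eigenvalue at most $-c_2\theta^2$ for a constant $c_2>0$. Some nonzero combination of the two eigenvectors satisfies $b^\top\dot b=0$. Thus $\mu\ge c_2\theta^2\ge\theta^3$, proving the claim.

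**Crossing the valley.** Take $v=|\nabla f|$. Since $\nu\ge\theta^3$ on $\Omega$, the charts $\chi(z)=z-\bar z$ make $\Omega$ admissible with $K=O(\theta^{-3})$. Lemma 1 and its consequence (25) require only admissibility, so they apply with $\delta=1/d$. Put $c=c_1/4$, so that $\Lambda\le1/\theta$.

Suppose that the path remains in $\Omega$ on $[t_0,T)$, and let $j=\lceil5\Lambda/(\eta\theta^3)\rceil$. By (25), every $2j$ consecutive indices have cost greater than $\rho$. The total cost is then at least $d\,\theta^{O(1)}$. However, (13) and Cauchy–Schwarz bound the total cost by $O(\sqrt d)$. This is a contradiction for small $c_1$. Hence $s(z_t)$ falls below $0.6$ before time $T$.

**Counting directions.** Choose $m=\lfloor\theta^{-1/3}\rfloor$ equally spaced values in $[0.6,0.9]$. The path has a checkpoint with $s$ within $O(\sqrt\theta)$ of each value. By (28), its direction $a/|a|$ is within $O(\theta^{1/6})$ of a unit vector $u_j$ supported on the coordinates whose $\Sigma_{ii}$ lie within $\theta^{1/3}/10$ of that value. These supports are disjoint, so the $u_j$ are orthonormal.

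Suppose a projector has root-mean-square error at most $1/2$ on these checkpoints. By (28),

$$\frac1m\sum_j|(I-P)u_j|^2\le(5/9)^2+o(1)\le\frac12,$$

so its rank is at least $m/2$. This proves the bound on $C_T^{\rm unif}(1/2)$.

Finally, relative error $1/10$ for the hidden maps gives absolute root-mean-square error at most $0.21$. Adding the direction $a_0$ gives a projector with the same error for the total maps. Hence $C^{\rm eff}_{\rm path}(1/10)\ge m/2-1\ge d^c$ for large $d$. □
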